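# The Price of Universality for Frozen Representations: A Nearly Tight Bound on Augmented Views at Bounded Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

A pre-trained representation should serve many tasks and be cheap to adapt to each. Shi et al. (2023) observed that these goals conflict, proposed contrastive regularization as a remedy, and asked whether a better method could achieve both. We answer this question in a model of frozen representations. There are $T$ tasks with $r$ independent binary labels each. Their features co-occur, and each task has ideal augmentations, which keep its features and resample the others. The learner sees unit-norm embeddings after an unknown rotation and Gaussian noise of constant relative size. It decides in advance how many views of each example to embed.

We prove that every learner needs $\Omega(rT/\log^5(rT))$ embedded views to beat chance by a constant on average. This holds for every representation of polynomial width whose negative-pair cosines are sub-Gaussian at the scale of uniformly distributed embeddings. The encoder and the adapter may be arbitrary nonlinear maps. Conversely, for Gaussian features and small constant noise, a two-stage form of contrastive regularization succeeds with $O(rT)$ views and $O(r)$ labels, while a specialist representation needs only $O(r)$ embeddings. So in this model the cost of universality can be moved from labels to views, but it cannot be removed. The proof bounds the learner's observations by coherent quantum states and compares these across tasks with a matrix Chernoff inequality.

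## 1 Introduction

A foundation model is often used as a service. The user submits inputs, receives embeddings, and trains a small predictor, or *adapter*, on them. One wants the representation to be *universal*, so that it supports many tasks, and *label efficient*, so that each task needs few examples. Shi et al. (2023) found experimentally that contrastive representations trade one property for the other. They proposed *contrastive regularization*, which trains the adapter with a contrastive loss on augmented views of the target data. They closed by asking whether a better method could deliver both properties.

Their analysis does not show that any trade-off is forced, since it compares two upper bounds for linear representations. In their data model the labels are noiseless and the embeddings of one task span at most $r$ dimensions. So $r$ labeled examples determine a perfect linear predictor whenever one exists, however many tasks there are.

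A negative answer needs a lower bound that ranges over both representations and methods. It must also let the method use augmented views, and this is the main difficulty. Good augmentations tell the learner which features matter, and a representation could be designed to exploit them.

We prove such a bound. We change the data model of Shi et al. so that the features of other tasks are present in each input as nuisance, instead of being zero. We give each task the augmentations that resample all of its nuisance. The representation is frozen, known only up to a rotation, and read with noise. Table 1 summarizes the results.

| Representation | Method | Labels | Embeddings |
|---|---|---|---|
| A specialist for one task | Linear probing | $O(r)$ | $O(r)$ |
| A universal one for $T$ tasks | Contrastive regularization | $O(r)$ | $O(rT)$ |
| Any with sub-Gaussian negative-pair cosines of scale $O(1/\sqrt k)$ | Any | All views labeled | $\tilde\Omega(rT)$ |
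| Any | Any | All views labeled | $\tilde\Omega(\sqrt{rT})$ |

*Table 1: The cost of constant accuracy in the model of Section 2, for unit-norm representations of width $k\le\mathrm{poly}(rT)$ and small constant noise. The upper bounds are for Gaussian features and halfspace labels.*

The natural way to prove a lower bound is to let all tasks train on one common pool of inputs, and to count what the pool reveals about a test input. With continuous private features, however, two inputs can form a positive pair for at most one task. The pool must then contain order $\sqrt T$ inputs even if each task uses only two views. This method gives the last row of Table 1. To reach the third row, we replace the common pool by a common quantum state. The learning problem and the theorems are classical, and quantum states appear only in the proof.

The contributions are as follows.

- We bound the total information that $T$ tasks obtain from task-specific views, when the square root of the observation density has low rank. The bound is linear in the number of views per task and polylogarithmic in $T$ and the rank (Section 2.1).
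- We deduce that every learner needs $\tilde\Omega(rT)$ embeddings, for frozen representations with unknown rotation, polynomial width and bounded signal-to-noise ratio (Section 2.2).
- We show that a two-stage form of contrastive regularization matches this bound up to logarithms, for Gaussian features and small constant noise (Section 2.2).

**Related Work on Universal Representations.** Hu et al. (2026) relate the number of bits that a shared representation must store to the dual VC dimension of the task class. Stiles and Wornell (2026) compare specialists and generalists under an information budget. Both works concern what a representation retains, whereas we ask how much data is needed to extract it. Luthra et al. (2026) give geometric conditions that suffice for few-shot transfer. Yang et al. (2023) analyze consistency regularization, and Ji et al. (2023) analyze subspace recovery by linear contrastive learning. Our upper bound is a routine argument of the latter kind, included to show that the lower bound is nearly tight.

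**Related Work on Lower Bounds.** Rotation-invariant learners need many examples to learn sparse targets (Ng, 2004; Li et al., 2021; Warmuth et al., 2021; 2024). We borrow the random rotation from these works, whose bounds for general learners fix the input encoding. Bounds for arbitrary feature maps are known for linear and kernel predictors (Warmuth and Vishwanathan, 2005; Dereziński and Warmuth, 2014; Kamath et al., 2020) and for two-layer linear networks (Warmuth et al., 2021). None of these results covers learners that receive task-specific positive pairs.

Our problem resembles local decoding (Katz and Trevisan, 2000): one view looks the same for every task, but a group of views does not. The idea of attacking such a classical problem with quantum random access codes (Nayak, 1999) is due to Kerenidis and de Wolf (2004). Entropy bounds for quantum examples appear in Arunachalam and de Wolf (2018), and encodings by coherent states in Arrazola and Lütkenhaus (2014). We combine these tools with a comparison of the states of different tasks in the semidefinite order.

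## 2 Theoretical Analysis

Section 2.1 proves an information inequality for observations that share one coordinate. Section 2.2 applies it to the trade-off. Logarithms are natural, all spaces are standard Borel, and all maps are measurable. Proofs are in the appendix.

**Data Model with Co-occurring Features.** An input is $x=g(z)$, where $g$ is arbitrary and
$$z=(z_S,z_1,\dots,z_T,z_U)$$
has independent blocks with arbitrary laws. The block $z_S$ is shared by all tasks, $z_t$ is private to task $t$, and $z_U$ is spurious. We identify $x$ with $z$.

Task $t$ has labels $Y_t=(y_{t,1},\dots,y_{t,r})$, which are functions of $(z_S,z_t)$. We assume that the $rT$ labels are independent uniform signs. For example, $z_t\sim\mathcal N(0,I_r)$ and $y_{t,i}=\operatorname{sign}(z_{t,i})$.

An *anchor* is a fresh random input. A *view* of it for task $t$ keeps $(z_S,z_t)$ and resamples all other blocks. An ordinary example is an anchor with one view. Augmentations that do not depend on the task are the special case in which the private blocks are trivial.

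**Frozen Representations.** A representation is any map $\phi$ from inputs to the unit sphere of $\mathbb R^k$. Its *spread* is the least $\kappa\ge1$ such that, for independent inputs $x,x'$,
$$\mathbb E\exp\big(k\langle\phi(x),\phi(x')\rangle^2/\kappa^2\big)\le2. \tag{1}$$
The spread is $O(1)$ whenever $\sqrt k\,\phi(x)$ is an $O(1)$-sub-Gaussian vector. This includes the uniformly distributed embeddings that the contrastive loss favors (Wang and Isola, 2020). Condition (1) imposes no linearity, smoothness or invariance on $\phi$.

The *embedding* returned for $x$ is
$$e(x)=Q\phi(x)+\frac{\sigma}{\sqrt k}\,\xi,\qquad \xi\sim\mathcal N(0,I_k),\quad 0<\sigma\le1. \tag{2}$$
The noise is fresh on each call, and $Q$ is a uniformly random orthogonal matrix, drawn once. We define the signal-to-noise ratio
$$\Lambda=\kappa^2/\sigma^4.$$
It is the squared ratio between the scale $\kappa/\sqrt k$ of a negative-pair cosine and the scale $\sigma^2/\sqrt k$ of the inner product of two noise vectors.

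The matrix $Q$ is present because a contrastive loss determines $\phi$ only up to rotation, as in Propositions 2.3 and 2.4 of Shi et al. A lower bound for random $Q$ gives a bad $Q$ for each learner. It holds for every $Q$ if the learner is rotation equivariant. Gradient descent on an adapter with a dense, Gaussian-initialized first layer is such a learner (Warmuth et al., 2021).

Some noise is necessary. Without it, on a finite input space, a generic small perturbation of $\phi$ lets one inner product identify an input.

**Learners.** A learner for the label $y_{t,i}$ first chooses how many views to draw from each anchor, at most $N\ge1$ in total. It then receives those views, their labels and their embeddings. It knows $t$, $i$, $\phi$ and the data distribution, but not $Q$, and it has unlimited computation. It outputs an arbitrary function $h:\mathbb R^k\to\{\pm1\}$.

Its error is $\Pr[h(e(X))\ne y_{t,i}(X)]$ for a fresh input $X$, with the probability taken over all randomness. The *average error* is the mean over the $rT$ labels. This model includes linear probing, nonlinear adapters, data augmentation, and contrastive regularization of an adapter. It does not include fine-tuning of the backbone.

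### 2.1 What Do Views Reveal about a Test Input?

Because $Q$ is unknown, a prediction depends on the test input essentially through its similarities with the training views. So each view acts as a *query* about $X$, and the similarity is the answer. The queries of task $t$ all agree in one coordinate. We first study this structure on its own.

Let a query $\omega=(a_1,\dots,a_T,b)$ have independent components, and let $\mu_{t,a}$ be its law given $a_t=a$. Let $\psi(x,\omega,s)$ be a real function. We think of $\psi^2$ as the density of the answer $s\in\mathbb R$.

The observation $O_t$ is generated as follows. Draw $a$ from the law of $a_t$, independently of $X$. Reveal $a$, together with a Poisson process of pairs $(\omega,s)$ with intensity
$$M\,\psi(X,\omega,s)^2\,\mu_{t,a}(d\omega)\,ds. \tag{3}$$

**Theorem 2.1.** *Suppose that all the functions $\psi(\cdot,\omega,s)$ lie in one $D$-dimensional space of square-integrable functions of $X$, and that $\mathbb E_X\int\psi(X,\omega,s)^2ds\le1$ for every $\omega$. Let $Y_1,\dots,Y_T$ be independent, finite-valued functions of $X$. Then, with $\ell=\ln(2DT)$,*
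$$\sum_{t=1}^TI(Y_t;O_t)\le2M\ell(1+\ell)+3 .$$

**The Tasks Share One Information Budget.** Each task makes about $M$ queries of its own, so about $MT$ queries are made in all. Yet the total information is only $M$, up to logarithms.

The proof writes $O_t$ as a measurement of a quantum state indexed by a positive semidefinite matrix $M\rho_t$. Larger matrices give more informative states. Independence of the coordinates gives $\rho_t\preceq2\bar\rho+\Delta_t$, where $\bar\rho$ does not depend on the task and the matrices $\Delta_t$ have total expected trace at most $\ln(1+D)$. Hence all tasks read one common state, of entropy $O(M\ell)$, plus small private corrections.

### 2.2 Analyzing the Trade-Off: Arbitrary Learners

The following is the main result.

**Theorem 2.2.** *For every $\gamma\in(0,1/2)$ there is $c_\gamma>0$ with the following property. In the model above, let $\phi$ be any representation of width $k$ and spread $\kappa$, and let $\Lambda=\kappa^2/\sigma^4$. If learners using at most $N$ views each have average error at most $1/2-\gamma$, then*
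$$N\ \ge\ \frac{c_\gamma\,rT}{\Lambda^2\,\ln^5(3krT)} .$$

The bound weakens polynomially as $\Lambda$ grows. The pooling argument from the introduction gives a complementary bound, which has no dependence on $\kappa$ and only a logarithmic dependence on $\sigma$.

**Proposition 2.3.** *Under the hypotheses of Theorem 2.2, whatever the spread,*
$$N\ \ge\ \frac{c_\gamma\sqrt{rT}}{\ln^2(3krT/\sigma)} .$$

**Contrastive Regularization Nearly Attains the Bound.** Let $z_t\sim\mathcal N(0,I_r)$, with no shared block. Put $d=rT$ and consider the universal representation
$$\phi^\circ(x)=\frac1{\sqrt T}\Big(\frac{z_1}{\|z_1\|},\dots,\frac{z_T}{\|z_T\|}\Big)\in\mathbb R^d .$$
It weights all private features equally, like the representation in Proposition 2.3 of Shi et al. Its spread is $O(1)$.

We use the method in the two-stage form that they analyze, a contrastive step followed by linear probing.

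1. Draw $n$ unlabeled anchors with $2A$ views each. Let $\bar e_i$ and $\bar e_i^+$ be the mean embeddings of the first and last $A$ views of anchor $i$, and let $\bar e^+$ be the mean of the $\bar e_i^+$. Choose an adapter $V\in\mathbb R^{r\times d}$ with orthonormal rows that minimizes the linear contrastive loss
$$-\frac1n\sum_{i=1}^n\big\langle V\bar e_i,\;V(\bar e_i^+-\bar e^+)\big\rangle .$$
2. Draw $m$ fresh labeled examples, with embeddings $e_j$ and labels $y_j$. Predict with $h(e)=\operatorname{sign}\big\langle\sum_jy_jVe_j,\,Ve\big\rangle$.

**Proposition 2.4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Suppose that $\sigma\le1/C_\varepsilon$, that $n,m\ge C_\varepsilon r$, and that $nA\ge C_\varepsilon rT$. Then for every $Q$, every task $t$, and every label $y=\operatorname{sign}\langle u,z_t\rangle$ with $u\neq0$, this procedure on $\phi^\circ$ has error at most $\varepsilon$.*

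**The Cost Moves from Labels to Views.** Fix $\varepsilon=1/4$ and a small constant $\sigma$. The case $T=1$ of Proposition 2.4 shows that a specialist needs $O(r)$ embeddings. For $T$ tasks, contrastive regularization keeps the number of labels at $O(r)$ and uses $O(rT)$ embeddings. By Theorem 2.2, no other method, on any representation of bounded spread and polynomial width, saves more than a polylogarithmic factor. In particular, a learner that embeds only its labeled examples needs $\tilde\Omega(rT)$ labels.

Other methods can also be nearly optimal. If the anchors are labeled, plain averaging of their views achieves the same order (Appendix B.4). The advantage of the contrastive step is that its anchors need no labels, so two views per anchor are enough.

## 3 Conclusion and Future Work

For frozen representations with unknown rotation, polynomial width and bounded signal-to-noise ratio, serving $T$ co-occurring tasks multiplies the number of embeddings needed for adaptation by $T$, up to logarithms. Ideal augmentations and arbitrary adapters do not change this, and contrastive regularization is nearly optimal on Gaussian features. Three questions remain. (1) Can the polynomial dependence on $\Lambda$ be made logarithmic? For large $\Lambda$ we prove only the $\sqrt{rT}$ bound. (2) What changes if the learner inspects the anchors before deciding which ones to augment? (3) How much access to the backbone is needed to remove the factor $T$?

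## References

M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. 1964.

J. M. Arrazola and N. Lütkenhaus. Quantum communication with coherent states and linear optics. *Physical Review A*, 2014.

S. Arunachalam and R. de Wolf. Optimal quantum sample complexity of learning algorithms. *JMLR*, 2018.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

M. Dereziński and M. Warmuth. The limits of squared Euclidean distance regularization. *NeurIPS*, 2014.

A. Holevo. *Quantum Systems, Channels, Information*. De Gruyter, 2012.

L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

W. Ji, Z. Deng, R. Nakada, J. Zou, and L. Zhang. The power of contrast for feature learning: A theoretical analysis. *JMLR*, 2023.

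P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: Probabilistic variants of dimensional and margin complexity. *COLT*, 2020.

J. Katz and L. Trevisan. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

I. Kerenidis and R. de Wolf. Exponential lower bound for 2-query locally decodable codes via a quantum argument. *JCSS*, 2004.

Z. Li, Y. Zhang, and S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? *ICLR*, 2021.

A. Luthra, Y. Salunkhe, and T. Galanti. Directional neural collapse explains few-shot transfer in self-supervised learning. arXiv:2603.03530, 2026.

A. Nayak. Optimal lower bounds for quantum automata and random access codes. *FOCS*, 1999.

A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML*, 2004.

N. Nisan and A. Wigderson. Hardness vs randomness. *JCSS*, 1994.

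Z. Shi, J. Chen, K. Li, J. Raghuram, X. Wu, Y. Liang, and S. Jha. The trade-off between universality and label efficiency of representations from contrastive learning. *ICLR*, 2023. arXiv:2303.00106.

N. Stiles and G. Wornell. Optimal multitask representations under a rate constraint: An information bottleneck analysis. arXiv:2610.30493, 2026.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

M. Warmuth, W. Kotłowski, and E. Amid. A case where a spindly two-layer linear network whips any neural network with a fully connected input layer. arXiv:2010.08625; *ALT*, 2021.

M. Warmuth, W. Kotłowski, M. Jones, and E. Amid. Noise misleads rotation invariant algorithms on sparse targets. arXiv:2403.02697, 2024.

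M. Warmuth and S. V. N. Vishwanathan. Leaving the span. *COLT*, 2005.

S. Yang, Y. Dong, R. Ward, I. Dhillon, S. Sanghavi, and Q. Lei. Sample efficiency of data augmentation consistency regularization. *AISTATS*, 2023.

H. Yuen and M. Ozawa. Ultimate information carrying limit of quantum systems. *Physical Review Letters*, 1993.

# Appendix

## A Proofs for Section 2.1

Let $p(x)\in\mathbb R^D$ list an orthonormal basis of the function space in Theorem 2.1, so that $\mathbb E\,p(X)p(X)^\top=I$. Write $\psi(x,\omega,s)=\langle\alpha(\omega,s),p(x)\rangle$, and define
$$\rho(\omega)=\int\alpha(\omega,s)\alpha(\omega,s)^\top ds,\qquad \rho_t(a)=\mathbb E[\rho(\omega)\mid a_t=a],\qquad\bar\rho=\mathbb E\rho(\omega).$$
By assumption, $\rho(\omega)\succeq0$ and $\operatorname{tr}\rho(\omega)\le1$. Let $\Delta_t(a)$ be the positive part of the symmetric matrix $\rho_t(a)-2\bar\rho$. Then
$$\rho_t(a)\preceq2\bar\rho+\Delta_t(a). \tag{4}$$

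### A.1 The private corrections are small

**Lemma A.1.** $\sum_t\mathbb E\operatorname{tr}\Delta_t(a_t)\le\ln(1+D)$.

*Proof.* Let $E_t$ be the orthogonal projector onto the range of $\Delta_t(a_t)$. It depends only on $a_t$, so $E_1,\dots,E_T$ are independent. We have
$$\mathbb E\operatorname{tr}\Delta_t=\mathbb E\operatorname{tr}\big(E_t(\rho_t-2\bar\rho)\big)=\mathbb E\operatorname{tr}\big((E_t-2\,\mathbb EE_t)\,\rho(\omega)\big).$$
Put $H=\sum_t(E_t-2\,\mathbb EE_t)$. Summing over $t$ and using $\operatorname{tr}\rho\le1$ gives
$$\sum_t\mathbb E\operatorname{tr}\Delta_t\le\mathbb E\max\{0,\lambda_{\max}(H)\}\le\ln\big(1+\mathbb E\operatorname{tr}e^H\big).$$

For a fixed symmetric matrix $F$ and a random symmetric matrix $Z$, Lieb's concavity theorem gives $\mathbb E\operatorname{tr}e^{F+Z}\le\operatorname{tr}\exp(F+\log\mathbb Ee^Z)$ (Tropp, 2012, Corollary 3.3). Since $E_t$ is a projector,
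$$\log\mathbb Ee^{E_t}=\log\big(I+(e-1)\mathbb EE_t\big)\preceq(e-1)\,\mathbb EE_t .$$
We apply the inequality once for each $t$ and use the monotonicity of $\operatorname{tr}\exp$. This yields
$$\mathbb E\operatorname{tr}e^H\le\operatorname{tr}\exp\Big((e-3)\sum_t\mathbb EE_t\Big)\le D. \qquad\square$$

### A.2 Coherent states

A *state* is a positive operator $\tau$ of trace one on a separable Hilbert space. Its entropy is $S(\tau)=-\operatorname{tr}\tau\ln\tau$. Given states $\tau_x$ and a finite-valued function $Y$ of $X$, the Holevo information is
$$\chi(Y)=S(\mathbb E\tau_X)-\mathbb E\,S(\mathbb E[\tau_X\mid Y]).$$
We use the following standard facts about states of finite entropy (Holevo, 2012; see Yuen and Ozawa, 1993, for Holevo's bound in infinite dimension).

- **(Q1)** $S$ is concave, and it is at most the Shannon entropy of the diagonal in any orthonormal basis. A bipartite state and its marginals satisfy $|S(\tau_1)-S(\tau_2)|\le S(\tau_{12})\le S(\tau_1)+S(\tau_2)$.
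- **(Q2)** $\chi(Y)$ is invariant under isometries and does not increase when a tensor factor is discarded. The outcome $O$ of any measurement of $\tau_X$ satisfies $I(Y;O)\le\chi(Y)$.
- **(Q3)** If $Y_1,\dots,Y_T$ are independent, then $\sum_t\chi(Y_t)\le\chi(Y_1,\dots,Y_T)\le S(\mathbb E\tau_X)$. This is the chain rule combined with strong subadditivity.

For a $D\times D$ matrix $K\succeq0$, put $\beta=K^{1/2}p(x)$. The *coherent state* $|K,x\rangle$ is the unit vector in $\ell^2(\mathbb Z_{\ge0}^D)$ whose entry at $(n_1,\dots,n_D)$ is
$$e^{-\|\beta\|^2/2}\prod_{j=1}^D\frac{\beta_j^{n_j}}{\sqrt{n_j!}} .$$
Summing the exponential series gives
$$\langle K,x\,|\,K,x'\rangle=\exp\Big(-\tfrac12\big(p(x)-p(x')\big)^\top K\big(p(x)-p(x')\big)\Big). \tag{5}$$
Take $\tau_x$ to be the projector onto $|K,x\rangle$. We write $\mathcal S(K)$ for $S(\mathbb E\tau_X)$ and $\chi(Y;K)$ for the Holevo information.

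**Lemma A.2.** *Let $K,K'\succeq0$, and let $Y$ be a finite-valued function of $X$. Then:*

*(a) $\mathcal S(K)\le\ell\operatorname{tr}K+1/T$.*

*(b) $\chi(Y;K)\le\chi(Y;K+K')\le\chi(Y;K)+2\mathcal S(K')$.*

*(c) For fixed $t$ and $a$, the mutual information between $Y$ and the Poisson process (3) is at most $\chi(Y;M\rho_t(a))$.*

*Proof.* (a) The diagonal of $\mathbb E\tau_X$ is the law of a vector $(n_j)$ whose coordinates, given $X$, are independent Poisson variables with means $\beta_j^2$. Hence $\mathbb E\sum_jn_j=\operatorname{tr}K$.

Put $\vartheta=1/(2DT)$. The entropy of this law is at most its cross-entropy with the product geometric law $(1-\vartheta)^D\vartheta^{\sum_jn_j}$. That cross-entropy is
$$\ell\operatorname{tr}K-D\ln(1-\vartheta)\le\ell\operatorname{tr}K+2D\vartheta .$$
Now apply (Q1). In particular, all entropies below are finite.

(b) By (5), the families $|K+K',x\rangle$ and $|K,x\rangle\otimes|K',x\rangle$ have the same inner products. So an isometry between their closed spans maps one family to the other. Discarding the second factor gives the first inequality, by (Q2).

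By (Q1), adding the second factor raises the entropy of the average state by at most $\mathcal S(K')$. It lowers the entropy of the state conditioned on $Y=y$ by at most the entropy of the second factor conditioned on $Y=y$. By concavity, the mean of the latter is at most $\mathcal S(K')$. This gives the second inequality.

(c) Let $\nu=\mu_{t,a}\otimes ds$ and $u_x=\sqrt M\,\psi(x,\cdot,\cdot)\in L^2(\nu)$. In the Hilbert space $\bigoplus_{n\ge0}L^2(\nu^{\otimes n}/n!)$, consider the unit vector
$$\Psi_x=e^{-\|u_x\|^2/2}\,\big(u_x^{\otimes n}\big)_{n\ge0}.$$
Measure its position, that is, draw a tuple with density $\Psi_x^2$. The length of the tuple is Poisson with mean $\|u_x\|^2$. Given the length, its entries are independent with density proportional to $u_x^2$. This is exactly the process (3).

Moreover, $\langle\Psi_x,\Psi_{x'}\rangle=\exp(-\|u_x-u_{x'}\|^2/2)$, which equals (5) for $K=M\rho_t(a)$. The two families are therefore related by an isometry, and (Q2) applies. $\square$

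### A.3 Proof of Theorem 2.1

The coordinate $a$ revealed in $O_t$ is independent of $X$. So Lemma A.2(c), inequality (4) and Lemma A.2(b) give
$$I(Y_t;O_t)\le\mathbb E\,\chi(Y_t;M\rho_t)\le\mathbb E\,\chi(Y_t;2M\bar\rho+M\Delta_t)\le\chi(Y_t;2M\bar\rho)+2\,\mathbb E\,\mathcal S(M\Delta_t).$$
Sum over $t$. By (Q3) and Lemma A.2(a), the first terms add up to at most $\mathcal S(2M\bar\rho)\le2M\ell+1$. By Lemmas A.2(a) and A.1, the second terms add up to at most $2M\ell\ln(1+D)+2$. Finally, $\ln(1+D)\le\ell$. $\square$

## B Proofs for Section 2.2

The letter $C$ denotes absolute constants and $C_\gamma$ denotes constants that depend only on $\gamma$. Both may change from line to line.

### B.1 Lemmas

**A common allocation of views.** Sort a learner's anchors by their numbers of views. The $i$-th largest number is at most $\lfloor N/i\rfloor$. Since learners can discard data, we may assume that each of them receives $A_i=\lfloor N/i\rfloor$ views of anchor $i$, for $i=1,\dots,N$. The total is
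$$N_0=\sum_iA_i\le N(1+\ln N).$$

**From accuracy to information.** If a uniform sign $y$ can be predicted from $O$ with error $\epsilon$, Fano's inequality gives $I(y;O)\ge2(1/2-\epsilon)^2$. Suppose that the labels of task $t$ are predicted from $O_t$, with average error at most $1/2-\gamma$. Independence of the labels and convexity give
$$\sum_tI(Y_t;O_t)\ge\sum_{t,i}I(y_{t,i};O_t)\ge2\gamma^2rT. \tag{6}$$
If all the $O_t$ equal one observation $O$, then the left side is at most $I(X;O)$.

**Removing the rotation.** Gaussian noise is rotation invariant. So the embeddings of training inputs $x_j$ and of the test input $X$ can be written as $Qw_j$ and $(\sigma/\sqrt k)\,Q(v+\xi)$, where
$$w_j=\phi(x_j)+\frac\sigma{\sqrt k}\xi_j,\qquad v=\frac{\sqrt k}{\sigma}\phi(X),$$
and $Q$ is independent of everything else. Let $P$ project onto the span of the $w_j$, and put
$$o=P(v+\xi),\qquad R=\|(I-P)(v+\xi)\|^2 .$$

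**Lemma B.1.** *The predictions can be simulated, with the correct joint law with $X$, from the training inputs, the vectors $w_j$, the pair $(o,R)$ and independent randomness.*

*Proof.* These data determine the Gram matrix of the $w_j$ and $v+\xi$. Tuples with the same Gram matrix differ by an orthogonal map, so their images under a uniformly random orthogonal matrix have the same law. Choose any such tuple, rotate it at random, and run the learners. $\square$

**Lemma B.2.** *For $n\ge2$, the total variation distance between the noncentral laws $\chi^2_n(\lambda)$ and $\chi_n^2(\lambda')$ is at most $C|\lambda-\lambda'|/\sqrt n$.*

*Proof.* Let $\lambda'\ge\lambda$. By the Poisson mixture representation, the two laws are those of $G+Z_0$ and $G+Z_0+Z$. Here the summands are independent, $G\sim\chi^2_n$, $Z\ge0$ and $\mathbb EZ=\lambda'-\lambda$. The density of $G$ is unimodal and bounded by $C/\sqrt n$. So a shift by $z$ changes its law by at most $Cz/\sqrt n$ in total variation. Average over $Z$. $\square$

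Let $\eta(s)=(2\pi)^{-1/4}e^{-s^2/4}$ be the square root of the standard Gaussian density.

**Lemma B.3.** *Let $B\ge1$ and let $J\ge1$ be an integer. There is a polynomial $q(u)$ of degree less than $J$, with coefficients in real $L^2(\mathbb R)$, such that for every $u\in\mathbb R$,*
$$\|\eta(\cdot-u)-q(u)\|_{L^2}\le6B\,e^{-J/(4B)}\,e^{u^2/(4B)} .$$

*Proof.* The unitary Fourier transform of $\eta(\cdot-u)$ is $\hat\eta(\theta)e^{-i\theta u}$, and $|\hat\eta|^2$ is the density of $\theta\sim\mathcal N(0,1/4)$. The generating function of the Hermite polynomials gives
$$e^{-i\theta u}=\sum_{n\ge0}e^{-B\theta^2/2}\,\frac{(-i\theta\sqrt B)^n}{n!}\,\mathrm{He}_n(u/\sqrt B).$$
Cramér's inequality states that $|\mathrm{He}_n(x)|\le1.09\sqrt{n!}\,e^{x^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17). So the $n$-th term, multiplied by $\hat\eta$, has norm at most $1.09\,e^{u^2/(4B)}\sqrt{\pi_n}$, where
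$$\pi_n=\mathbb E\big[e^{-B\theta^2}(B\theta^2)^n/n!\big].$$
Since $\sum_n\pi_n(1+1/B)^n=\mathbb Ee^{\theta^2}=\sqrt2$, we have $\pi_n\le\sqrt2\,e^{-n/(2B)}$.

Let $q$ be the real part of the inverse transform of the terms with $n<J$. The sum of the remaining norms is a geometric series, and the claim follows from $1.09\cdot2^{1/4}/(1-e^{-1/(4B)})\le6B$. $\square$

### B.2 Proof of Theorem 2.2

Put $L=\ln(3krT)$ and $B=16\Lambda$. We may assume that $N\le rT$ and $\Lambda\le rT$, since otherwise the claim holds with $c_\gamma=1$. Then $N_0\le NL$. Let $K_\gamma\ge100$ be a constant to be chosen in Step 2.

**Step 1: narrow representations.** Suppose that $k<K_\gamma\Lambda N_0$. Every prediction is a function of $v+\xi$ and of randomness independent of $(X,\xi)$. Inequality (6) and the capacity of the Gaussian channel give
$$2\gamma^2rT\le I(X;v+\xi)\le\frac k2\ln(1+\sigma^{-2})\le K_\gamma\Lambda^2NL ,$$
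where we used $\sigma^{-2}\le\Lambda$. This proves the theorem in this case. From now on, $k\ge K_\gamma\Lambda N_0$.

**Step 2: reduction to one noisy answer per view.** Fix a task. For each of its $N_0$ views, define
$$f_j=\frac2\sigma\langle w_j,v\rangle=\frac{2\sqrt k}{\sigma^2}\langle\phi(x_j),\phi(X)\rangle+\frac2\sigma\langle\xi_j,\phi(X)\rangle,\qquad s_j=f_j+g_j, \tag{7}$$
where the $g_j$ are independent standard Gaussians. We show that the prediction can be approximately simulated from the triples $(x_j,\xi_j,s_j)$.

Each single view $x_j$ has the input distribution and is independent of $X$. The variable $G=\langle\xi_j,\phi(X)\rangle$ is standard Gaussian and independent of $(x_j,X)$. Also,
$$\frac{f_j^2}{2B}\le\frac{k\langle\phi(x_j),\phi(X)\rangle^2}{4\kappa^2}+\frac{G^2}4 .$$
So (1) and Jensen's inequality give
$$\mathbb Ee^{f_j^2/(2B)}\le2^{1/4}\sqrt2\le2,\qquad\mathbb Ef_j^2\le2B. \tag{8}$$

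*Simulating $o$.* Let $W$ be the matrix with columns $w_j$, and let $\mathcal G$ be the event that its least singular value is at least $\sigma/2$. Condition on the views, and project onto a $(k-N_0)$-dimensional subspace orthogonal to every $\phi(x_j)$. The projection of $W$ is $\sigma/\sqrt k$ times a standard Gaussian matrix.

The least singular value of that Gaussian matrix is at least $\sqrt{k-N_0}-\sqrt{N_0}-\tau$ with probability at least $1-e^{-\tau^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Taking $\tau=\sqrt k/4$ and using $k\ge100N_0$, we get $\Pr[\mathcal G^c]\le e^{-k/32}$.

On $\mathcal G$, the vector $\frac\sigma2W(W^\top W)^{-1}s$ equals $Pv$ plus centered Gaussian noise whose covariance is known and is at most $P$. Adding independent Gaussian noise raises the covariance to exactly $P$. The result has the law of $o$, given $X$ and the training data. The same formula shows that $\|Pv\|^2\le\sum_jf_j^2$ on $\mathcal G$.

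*Simulating $R$.* Given $X$ and the training data, $R$ is independent of $o$. It has law $\chi^2_{k-N_0}(\lambda)$ with $\lambda=k/\sigma^2-\|Pv\|^2$. The simulator instead draws it with parameter
$$\hat\lambda=\max\{0,\;k/\sigma^2-\|o\|^2+N_0\}.$$
We have $|\hat\lambda-\lambda|\le\big|2\langle Pv,\xi\rangle+\|P\xi\|^2-N_0\big|$. The right side has conditional second moment $4\|Pv\|^2+2N_0$. By (8),
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,|\hat\lambda-\lambda|\big]\le C\sqrt{\Lambda N_0}.$$

By Lemmas B.1 and B.2, the simulation raises each error by at most $e^{-k/32}+C\sqrt{\Lambda N_0/k}$. We choose $K_\gamma$ so that this is at most $\gamma/4$.

**Step 3: reduction to a Poisson process.** For $i\le N$, put $m_i=2N/i+8\ln(8N/\gamma)$. Then
$$M:=\sum_{i=1}^Nm_i\le C_\gamma NL .$$
Draw the shared blocks $a_S=(a_{S,1},\dots,a_{S,N})$ of the anchors. We use the same $a_S$ for all tasks and reveal it.

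A query is $\omega=(a_1,\dots,a_T,b)$, with independent components. Here $a_t=(a_{t,1},\dots,a_{t,N})$ consists of $N$ independent copies of $z_t$. The last component $b=(i,z_U,\xi')$ consists of an index $i$ drawn with probability $m_i/M$, a spurious block, and a standard Gaussian vector, all independent. The query specifies the input
$$(a_{S,i},a_{1,i},\dots,a_{T,i},z_U)$$
and the embedding noise $\xi'$. Let $f(X,\omega)$ be the corresponding quantity in (7), and set
$$\psi_0(x,\omega,s)=\eta\big(s-f(x,\omega)\big).$$

Consider the process (3) for task $t$, with $\psi_0$ in place of $\psi$. Its points with index $i$ give independent views of one anchor for task $t$, together with their answers (7). Their number is Poisson with mean $m_i$, independently of $X$ and of the anchors. It falls below $m_i/2$ with probability at most $e^{-m_i/8}\le\gamma/(8N)$.

Since $m_i/2\ge A_i$, with probability at least $1-\gamma/8$ we can select $A_i$ of these points at random for every $i$. We then run the simulator of Step 2. This raises each error by at most another $\gamma/8$.

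**Step 4: reduction to low rank.** Let $\mathcal V$ be the space of polynomials of degree less than $J$ in the coordinates of $\phi(x)$, regarded as a subspace of $L^2$ of the input distribution. Its dimension $D$ is at most $(k+1)^J$. Let $\psi(\cdot,\omega,s)$ be the orthogonal projection of $\psi_0(\cdot,\omega,s)$ onto $\mathcal V$. Projection does not increase norms, so $\mathbb E_X\int\psi^2ds\le1$ for every $\omega$.

The function $f(\cdot,\omega)$ is linear in $\phi$. So substituting it for $u$ in Lemma B.3 gives an approximation of $\psi_0$ from $\mathcal V$, and the projection is at least as good. Averaging over $X$, $\omega$ and $a_S$ and using (8), we get
$$\delta^2:=\mathbb E\int(\psi_0-\psi)^2ds\le72B^2e^{-J/(2B)} .$$

Two Poisson processes can be coupled so that they differ with probability at most the $L^1$ distance between their intensities. Averaging $\mu_{t,a}$ over $a$ gives the law of $\omega$. So for each task, replacing $\psi_0$ by $\psi$ changes the observation with probability at most
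$$M\,\mathbb E\int|\psi_0^2-\psi^2|\,ds\le2M\delta,$$
by the Cauchy–Schwarz inequality. Since $\ln(MB)\le C_\gamma L$, some $J\le C_\gamma\Lambda L$ makes this at most $\gamma/8$. For this $J$,
$$\ell=\ln(2DT)\le C_\gamma\Lambda L^2 .$$

**Step 5: conclusion.** Steps 2–4 raise the average error by at most $\gamma/2$. So the labels can be predicted from the observations $(a_S,O_t)$, defined with $\psi$, with average error at most $1/2-\gamma/2$.

The variable $a_S$ is independent of $X$, and Theorem 2.1 applies for each of its values. Combining it with (6) gives
$$\frac{\gamma^2}{2}\,rT\le\sum_tI(Y_t;O_t\mid a_S)\le2M\ell(1+\ell)+3\le C_\gamma N\Lambda^2L^5 . \qquad\square$$

### B.3 Proof of Proposition 2.3

Put $L'=\ln(3krT/\sigma)$. We may assume $N\le rT$. We build one pool of inputs that contains a correctly distributed training set for every task, using a polynomial design as in Nisan and Wigderson (1994).

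For anchor $i$, choose a prime $q$ between $\max\{A_i,\sqrt T\}$ and four times that number. Place one input at each point of the grid $\{0,\dots,A_i-1\}\times\mathbb F_q$. Assign distinct pairs $(\alpha_t,\beta_t)\in\mathbb F_q^2$ to the tasks, and give task $t$ the line $\{(j,\alpha_tj+\beta_t)\}_j$.

All inputs in the grid have the same block $z_S$. The inputs on line $t$ have the same block $z_t$. Apart from these identifications, all blocks are independent, and different anchors use independent grids. Two lines meet in at most one point. So the inputs on line $t$ are distributed exactly as $A_i$ views of one anchor for task $t$.

The size $n$ of the pool satisfies
$$n+1\le1+\sum_i\big(4A_i^2+4A_i\sqrt T\big)\le8N^2+4N\sqrt T\,L' .$$

Apply Lemma B.1 to the whole pool. Given the pool and its noise, the pair $(o,R)$ can be generated from the vector $(Pv,\|(I-P)v\|)$ plus standard Gaussian noise. That vector lies in a space of dimension at most $n+1$ and has squared norm $k/\sigma^2$. Inequality (6) and the capacity of the Gaussian channel give
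$$2\gamma^2rT\le\frac{n+1}2\ln(1+k/\sigma^2)\le\big(8N^2+4N\sqrt T\,L'\big)L' .$$
Hence $N\ge c_\gamma\min\{\sqrt{rT/L'},\;r\sqrt T/L'^2\}\ge c_\gamma\sqrt{rT}/L'^2$. $\square$

### B.4 Proof of Proposition 2.4

The procedure commutes with rotations and scalings. So we may take $Q=I$ and multiply all embeddings by $\sqrt d$. Then $e=\theta+\sigma\xi$, where $\theta$ has the independent blocks $\sqrt r\,z_t/\|z_t\|$. The vector $\theta$ is centered, isotropic and $O(1)$-sub-Gaussian (Vershynin, 2018, Theorem 3.4.6). This also shows that $\phi^\circ$ has spread $O(1)$.

Let $P_t$ project onto block $t$, and put $\delta=\sqrt{r/n}+\sqrt{d/(nA)}$. We may assume $\delta\le1$.

**The contrastive step.** The minimizer has $V^\top V=\Pi$, the projector onto the top $r$ eigenvectors of the symmetric part $\hat\Sigma$ of
$$\frac1n\sum_i\bar e_i(\bar e_i^+-\bar e^+)^\top .$$
Write $\bar e_i=b_i+\zeta_i$ and $\bar e_i^+=b_i+\zeta_i^+$, where $b_i$ is block $t$ of the anchor, padded with zeros. All these vectors are independent and centered. The vectors $\zeta_i$ and $\zeta_i^+$ have sub-Gaussian norm at most $C/\sqrt A$. We bound four kinds of terms in expected operator norm.

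- Covariance estimation in dimension $r$ gives $\mathbb E\|\frac1n\sum_ib_ib_i^\top-P_t\|\le C\delta$ (Vershynin, 2018, Theorem 4.7.1).
- Given the $b_i$, the bilinear form of $\sum_ib_i\zeta_i^\top$ at fixed unit vectors has sub-Gaussian norm at most $C\|\sum_ib_ib_i^\top\|^{1/2}/\sqrt A$. A union bound over two $1/4$-nets of size $9^d$ gives $\mathbb E\|\frac1n\sum_ib_i\zeta_i^\top\|\le C\sqrt{d/(nA)}$. The same holds for $\zeta_i^+$.
- The same nets and Bernstein's inequality give $\mathbb E\|\frac1n\sum_i\zeta_i\zeta_i^{+\top}\|\le C(\sqrt{nd}+d)/(nA)\le C\delta$.
- The outer product of the two sample means has expected norm at most $r/n+2d/(nA)$.

So $\mathbb E\|\hat\Sigma-P_t\|\le C\delta$. Since $P_t$ has spectral gap one, the Davis–Kahan theorem gives $\mathbb E\|\Pi-P_t\|\le C\delta$.

**The probing step.** Regard $u$ as a unit vector in block $t$. By symmetry, $\mathbb E[ye]=cu$, where $c=\mathbb E|\langle u,\theta\rangle|\in[\sqrt{2/\pi},1]$. The classifier is $\operatorname{sign}\langle\hat u,e\rangle$, with
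$$\hat u=\frac1{cm}\,\Pi\sum_jy_je_j .$$
The labeled examples are independent of $\Pi$, which has rank $r$, and $\mathbb Eee^\top\preceq2I$. Therefore
$$\beta:=\mathbb E\|\hat u-u\|\le C\big(\sqrt{r/m}+\delta\big).$$

For a test input, $\mathbb E|\langle\hat u,e\rangle-\langle u,\theta\rangle|\le\sqrt2\,\beta+\sigma$. For $\tau\in(0,1)$, we also have
$$\Pr\big[|\langle u,\theta\rangle|\le\tau\big]\le\Pr\big[|\langle u,z_t\rangle|\le\sqrt\tau\big]+\Pr\big[\|z_t\|^2\ge r/\tau\big]\le2\sqrt\tau .$$
By Markov's inequality, the error is at most $2\sqrt\tau+(\sqrt2\,\beta+\sigma)/\tau$. We may assume $\varepsilon<1$. Take $\tau=\varepsilon^2/16$, and then take $C_\varepsilon$ large enough that the second term is at most $\varepsilon/2$. $\square$

If the anchors are labeled, the plain average $\hat u=\frac1{cn}\sum_iy_i\bar e_i$ satisfies $\mathbb E\|\hat u-u\|^2\le C\delta^2$. The last paragraph then gives the same guarantee for it.
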